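# Dimension-Free Approximate Recovery of Positive Semidefinite Matrices via O(r) Phase-Only Masks and Diagonal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A phase-only mask followed by a Fourier or Hadamard transform produces $n$ unit-modulus rank-one measurements from one hardware setting. In this paper, we study the recovery of a positive semidefinite (PSD) $n\times n$ matrix $X$ from its diagonal and $L$ such patterns with independent random masks. For each fixed $X$, of any rank, we prove that successive convex projections achieve expected Frobenius error $O(\operatorname{tr}(X)/\sqrt L)$ plus a constant multiple of the noise level, provided that the noise does not depend on masks used later. The constants do not depend on the dimension, coherence or condition number of $X$. Hence $O(r)$ masks recover a rank-$r$ matrix to any fixed relative accuracy in nuclear norm, and $O(r\log^2(1/\delta))$ masks reach accuracy $\delta$. Linear dependence on $r$ is optimal for noise-robust recovery from orthonormal bases. Without noise, and with probability at least $3/4$, $O(r\log(r/\delta))$ masks force every consistent PSD matrix to have relative error at most $\delta$, and $O(r\log n)$ masks force exact recovery. The mask entries may follow any zero-mean unit-modulus law, on which the constants depend. Binary masks are covered for real transforms and real matrices.

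## 1 Introduction

### 1.1 Problem Setup

Covariance matrices, mutual intensities of partially coherent light, and quantum states are PSD matrices that are observed through power measurements. We consider the case in which these measurements are taken behind a phase-only mask.

Fix a codebook $f_1,\dots,f_m\in\mathbb C^n$ such that

$$|f_{k,j}|=1\quad\forall\,k,j,\qquad \frac1m\sum_{k=1}^m f_kf_k^H=I. \tag{1}$$

Examples include the discrete Fourier transform (DFT) in any number of variables, with or without oversampling, and the Walsh–Hadamard transform. The masks $d_1,\dots,d_L\in\mathbb C^n$ have i.i.d. entries with

$$\mathbb E[d_{l,j}]=0,\qquad |d_{l,j}|=1,\qquad c_u:=|\mathbb E[d_{l,j}^2]|. \tag{2}$$

The measurement vectors are the entrywise products $u_{l,k}=d_l\circ f_k$. We observe $L$ patterns and the diagonal,

$$y_l=\mathcal A_l(X)+z_l,\qquad y_d=\mathcal C(X)+z_d, \tag{3}$$

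where $z_l,z_d$ are noise vectors and

$$[\mathcal A_l(X)]_k=\frac1m u_{l,k}^HXu_{l,k},\qquad [\mathcal C(X)]_j=X_{jj}.$$

For $X\succeq0$, each $\mathcal A_l(X)$ is a nonnegative vector with sum $\operatorname{tr}X$, and so is $\mathcal C(X)$.

We work throughout in one of two regimes:

- **(i)** $c_u<1$, and $\mathbb H$ is the space of Hermitian matrices.
- **(ii)** $c_u=1$, the codebook is real, and $\mathbb H$ is the space of real symmetric matrices.

In regime (ii), the mask entries are random signs times one fixed phase. That phase cancels in (3), so we take it to be one.

The target $X\in\mathbb H$ is PSD and is fixed before the masks are drawn. We write $X_c=X-X_r$, where $X_r$ is a best rank-$r$ approximation and $1\le r\le n$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The constants $C,C_1,C_2,K$ depend only on $c_u$ in regime (i) and are absolute in regime (ii). The value of $C$ may change from line to line.

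### 1.2 Motivation

Zhou and Zhang [2026] proved that $O(nr)$ independent unit-modulus vectors, together with the diagonal, recover all rank-$r$ matrices. They motivate this model by storage and by phase-only hardware, including coded diffraction. However, independent vectors require $O(nr)$ hardware settings and $O(n^2r)$ stored phases, which is at least the size of the full matrix.

A diffraction experiment returns a whole pattern for each setting. So does a quantum measurement in one basis. Counting parameters suggests that $O(r)$ settings should be enough, which would reduce storage to $O(nr)$ phases. The difficulty is that all measurements in a pattern share one mask. Matrix concentration inequalities then introduce a factor $\log n$, and without the diagonal, the number of masks can indeed be forced to grow with $n$ (Section 2.1).

We show that the diagonal removes this growth. Besides supplying the entries that unit-modulus vectors cannot see, it limits the mass that a PSD candidate can place on any set of coordinates. We prove that concentration fails only on a sparse random set of coordinates, so this limit is enough.

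### 1.3 Related Work

For rank one, Candès et al. [2015] proved exact recovery from $O(\log^4n)$ coded diffraction patterns and asked whether the number could be independent of $n$. Gross et al. [2017] obtained $O(\log^2 n)$, and proved an $\Omega(\log n)$ lower bound for erasure masks. Huang and Li [2026] reached $O(\log n)$. The mask entries in these results have non-constant modulus, and the diagonal is not observed.

In quantum tomography, Voroninski [2013] recovered pure states from a constant number of Haar-random bases and indicated an extension to higher rank. Each such basis has order $n^2$ parameters. Baldwin et al. [2016] gave algebraic constructions with $O(r)$ bases, without a dimension-independent noise bound. Brandão et al. [2020] used bases from approximate unitary 4-designs. At fixed accuracy, their number is linear in $r$ up to a logarithmic factor in $n$. We are not aware of a published guarantee for masked transforms that is linear in $r$, independent of $n$, and valid for each PSD matrix.

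Our proofs draw on several known ideas. Diagonal factorizations and Grothendieck's inequality have been used to control random matrices with large operator norm [Guédon and Vershynin, 2016, Le et al., 2017, Rebrova and Tikhomirov, 2018]. We construct a diagonal bound by adapting the barrier method of Batson et al. [2012], in the randomized form of Lee and Sun [2015] and Cohen et al. [2016]. Hoeffding decompositions and decoupling by random partitions are classical. Theorem 3.3 uses the golfing scheme of Gross [2011], with decreasing batch sizes as in Huang and Li [2026].

### 1.4 Our Contributions

- **A dimension-free substitute for the mixed-norm restricted isometry property (mRIP).** The mRIP of Zhou and Zhang can fail for (3) when $L$ is independent of $n$. We prove a one-sided inequality that holds in every dimension. Its error term is a small random weighting of the diagonal (Theorem 2.1 and Corollary 2.1).

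- **Stable recovery with $O(r)$ masks.** For each fixed PSD matrix, and for noise that does not anticipate later masks, the expected Frobenius error is at most $C\operatorname{tr}(X)/\sqrt L$ plus a multiple of the noise level. For rank $r$ and negligible noise, $O(r\log^2(1/\delta))$ masks give expected relative nuclear-norm error $\delta$ (Theorems 3.1 and 3.2). At fixed accuracy, this yields tomography with $O(r)$ bases and $O(nr^2)$ copies.

- **Recovery by feasibility alone.** Without noise, and with probability at least $3/4$, $O(r\log(r/\delta))$ masks determine a fixed rank-$r$ matrix to accuracy $\delta$ among all PSD matrices in $\mathbb H$. With $O(r\log n)$ masks, they determine it exactly (Theorem 3.3).

- **Lower bounds.** Noise-robust recovery from non-adaptive orthonormal bases needs $\Omega(r)$ bases. For discrete masks, some growth of $L$ with $\log(1/\delta)$ is also necessary (Section 4).

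We do not prove exact recovery with a number of masks independent of $n$.

## 2 Dimension-Free Bounds for Masked Unit-Modulus Measurements

This section explains why a restricted isometry is unavailable and then develops its replacement. Proofs are given in Appendix A.

### 2.1 Limitations of Masked Measurements

Take the DFT codebook $f_{k,j}=e^{2\pi\mathrm ikj/n}$ and masks uniform on the $q$th roots of unity, with $q\ge3$.

First, both positivity and the diagonal are needed. The matrices $G_j=e_je_{j+1}^H+e_{j+1}e_j^H$ have zero diagonal, and

$$u_{l,k}^HG_ju_{l,k}=2\operatorname{Re}\big(\bar d_{l,j}d_{l,j+1}e^{2\pi\mathrm ik/n}\big).$$

As $j$ varies, the data take at most $q^L$ values. Identifying most of the $G_j$ therefore requires $L\ge\log_q n-O(1)$. If the diagonal is withheld, the same argument applies to the PSD matrices $(e_j+e_{j+1})(e_j+e_{j+1})^H$.

Second, the guarantee cannot hold for all matrices simultaneously. If $n\gg q^{2L}$, then with high probability there are three consecutive coordinates on which every mask is constant. The vectors $(\mathrm i,1,\mathrm i)$ and $(-\mathrm i,1,-\mathrm i)$ placed there define distinct rank-one matrices with the same patterns and the same diagonal. In particular, the mRIP fails.

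### 2.2 Diagonal Domination of Random Matrices

The following lemma replaces an operator-norm bound. It dominates a Gram matrix by a random diagonal matrix whose entries have dimension-free moments.

**Lemma 2.1.** *Let $p\ge1$, $\sigma>0$, and let $V$ have independent random columns $v_j$. Suppose that deterministic PSD matrices $\Sigma_j$ satisfy*

$$\big\||x^Hv_j|^2\big\|_{L^p}\le x^H\Sigma_jx\quad\forall x,\qquad \operatorname{tr}\Sigma_j\le\sigma^2,\qquad \sum_j\Sigma_j\preceq\sigma^2I.$$

*Then there is a random diagonal matrix $\Delta$ such that $V^HV\preceq\Delta$ and $\|\Delta_{jj}\|_{L^p}\le4\sigma^2$ for every $j$.*

### 2.3 A One-Sided Mixed-Norm Inequality

We use one estimate from Zhou and Zhang [2026, Lemmas B.1–B.5 and their proofs].

**Lemma 2.2 (Zhou and Zhang).** *Let $d$ be a mask and $u=d\circ f_k$. There is $\gamma\in(0,1]$, depending only on $c_u$ in regime (i) and absolute in regime (ii), such that*

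$$\mathbb E|u^HHu|\ge\gamma\|H\|_F$$

*for every $H\in\mathbb H$ with zero diagonal.*

Indeed, conjugating $H$ by $\operatorname{diag}(f_k)$ reduces the claim to $u=d$. The second moment of $d^HHd$ is at least $(1-c_u^2)\|H\|_F^2$ in regime (i) and equals $2\|H\|_F^2$ in regime (ii). Its fourth moment is at most an absolute constant times $\|H\|_F^4$. Hölder's inequality gives the result.

For a batch $\Lambda\subseteq\{1,\dots,L\}$, define

$$\|H\|_\Lambda=\frac1{|\Lambda|}\sum_{l\in\Lambda}\|\mathcal A_l(H)\|_1+\|\mathcal C(H)\|_1 .$$

Splitting $H$ into its positive and negative parts shows that $\|H\|_\Lambda\le2\|H\|_*$. The next theorem approximates a fixed matrix $E$ by a matrix $Y$ whose inner products are controlled by the data.

**Theorem 2.1.** *There is $K\ge1$ with the following property. Fix a batch $\Lambda$ of size $b$ and $E\in\mathbb H$ with $\|E\|_F\le1$. There are $Y,N,Q\in\mathbb H$, depending measurably on $E$ and the masks in $\Lambda$, such that $Y=E+N+Q$ and:*

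*(a) $|\langle Y,H\rangle|\le K\|H\|_\Lambda$ for all $H\in\mathbb H$.*

*(b) $\mathbb E\|Q\|_F^2\le K^2/b$.*

*(c) For every $p\ge1$, there is a diagonal matrix $\Gamma$, measurable in the same variables, such that*

$$N^2\preceq\Gamma^2,\qquad 0\preceq\Gamma\preceq KI,\qquad \|\Gamma_{jj}\|_{L^{2p}}\le K\sqrt{p/b}\quad\forall j.$$

Since the square root is operator monotone, (c) implies $\pm N\preceq\Gamma$. Some entries of $\Gamma$ may be much larger than $b^{-1/2}$. For PSD matrices, these entries matter only in proportion to the corresponding diagonal mass.

**Corollary 2.1.** *In the setting of Theorem 2.1, let $p\ge1$ and $\lambda=eK\sqrt{p/b}$. There are nonnegative random variables $\beta,\omega_1,\dots,\omega_n$ with*

$$\mathbb E\beta\le K/\sqrt b,\qquad \mathbb E\omega_j\le\lambda e^{-2p},$$

*such that, simultaneously for all PSD $X,Z\in\mathbb H$ and $H=Z-X$,*

$$|\langle E,H\rangle|\le2K\|H\|_\Lambda+\beta\|H\|_F+2\lambda\|H\|_*+2\sum_j\omega_jX_{jj}. \tag{4}$$

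## 3 Matrix Recovery with Phase-Only Masks

### 3.1 Stable Recovery by Successive Projections

Choose disjoint batches $\Lambda_1,\dots,\Lambda_T$. Starting from $X^{(0)}=0$, solve

$$X^{(t)}=\operatorname*{arg\,min}_{Z\in\mathbb H,\ Z\succeq0}\|Z-X^{(t-1)}\|_F\quad\text{s.t.}\quad\frac1{|\Lambda_t|}\sum_{l\in\Lambda_t}\|y_l-\mathcal A_l(Z)\|_1\le\varepsilon_1,\quad\|y_d-\mathcal C(Z)\|_1\le\varepsilon_2, \tag{5}$$

and return $\hat X=X^{(T)}$. Each step is a semidefinite program.

We call the noise *admissible* if two conditions hold:

1. The target $X$ is feasible in (5) for every $t$.
2. For every $t$, the masks in $\Lambda_t$ are independent of the collection formed by $z_d$ and the masks and noise of the earlier batches.

Within these bounds, the noise may be chosen adversarially from $X$, the current batch and the earlier batches.

**Theorem 3.1.** *Let $X\in\mathbb H$ be a fixed PSD matrix and let $L\ge1$. Use batches of sizes $1,2,4,\dots,b$, where $b$ is the largest power of two with $2b-1\le L$. For admissible noise,*

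$$\mathbb E\|\hat X-X\|_F\le C\left(\frac{\operatorname{tr}X}{\sqrt L}+\varepsilon_1+\varepsilon_2\right). \tag{6}$$

*Moreover, for every $r$,*

$$\mathbb E\|\hat X-X\|_*\le C\sqrt r\left(\frac{\operatorname{tr}X}{\sqrt L}+\varepsilon_1+\varepsilon_2\right)+2\|X_c\|_*. \tag{7}$$

The estimator does not use the rank. When $m=n$, any fixed relative accuracy at rank $r$ costs $O(r)$ masks, $O(nr)$ scalar measurements and $O(nr)$ stored phases. Additional batches of equal size make the error decay geometrically.

**Theorem 3.2.** *Let $X\in\mathbb H$ be a fixed PSD matrix, let $0<\delta\le1/2$, and suppose that $L\ge Cr\log^2(1/\delta)$. Put $p=\lceil\log(1/\delta)\rceil$, and let $b$ be the largest power of two with $(p+2)b\le L$. Use batches of sizes $1,2,4,\dots,b$, followed by $p$ batches of size $b$. For admissible noise,*

$$\mathbb E\|\hat X-X\|_F\le C\left(\frac{\|X_c\|_*+\delta\operatorname{tr}X}{\sqrt r}+\varepsilon_1+\varepsilon_2\right), \tag{8}$$

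$$\mathbb E\|\hat X-X\|_*\le C\Big(\|X_c\|_*+\delta\operatorname{tr}X+\sqrt r\,(\varepsilon_1+\varepsilon_2)\Big). \tag{9}$$

Bound (8) has the form of the error bound of Zhou and Zhang for independent vectors. It has the extra term $\delta\operatorname{tr}X$, and it measures diagonal noise in $\ell_1$ rather than $\ell_2$. Proposition 4.2 shows that the extra term cannot be dropped.

### 3.2 Recovery by Semidefinite Feasibility

At the cost of a factor $\log r$, the choice of estimator no longer matters in the noiseless case.

**Theorem 3.3.** *Let $X\in\mathbb H$ be a fixed PSD matrix of rank at most $r$. Let $\mathcal F$ be the set of PSD matrices in $\mathbb H$ with the same diagonal and the same $L$ noiseless patterns as $X$. Let $s\ge1$ be an integer and $0<\delta\le1/2$.*

*(a) If $L\ge Csr\log(r/\delta)$, then with probability at least $1-4^{-s}$, every $Z\in\mathcal F$ satisfies $\|Z-X\|_*\le\delta\operatorname{tr}X$.*

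*(b) If $L\ge Csr\log(2n)$, then with probability at least $1-4^{-s}$, $\mathcal F=\{X\}$.*

### 3.3 Quantum State Tomography

When $m=n$ and $\operatorname{tr}X=1$, the pattern $\mathcal A_l(X)$ is the outcome distribution of the state $X$ in the orthonormal basis $\{u_{l,k}/\sqrt n\}_k$. For the Walsh–Hadamard codebook, the basis change is a diagonal unitary followed by one Hadamard gate per qubit.

**Corollary 3.1.** *Let $m=n$, let $0<\delta\le1/2$, and let $X\in\mathbb H$ be a fixed state of rank at most $r$. Measure the standard basis and $L=\lceil Cr\log^2(1/\delta)\rceil$ masked bases, each on $M\ge Cnr/\delta^2$ copies. Estimator (5), with suitable batches and radii, satisfies $\|\hat X-X\|_*\le\delta$ with probability at least $0.9$.*

At fixed small accuracy, this uses $O(nr^2)$ copies. That matches the lower bound of Haah et al. [2017] for non-adaptive single-copy measurements of complex states.

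## 4 Lower Bounds

The first bound allows arbitrary bases, including the standard basis.

**Proposition 4.1.** *Let $1\le r\le n/2$ and $0<\kappa\le1$. Let $U_1,\dots,U_L$ be fixed or random unitaries chosen independently of $X$. An estimator receives these unitaries and the vectors $\mathcal C(U_l^HXU_l)+z_l$. Suppose that*

$$\mathbb E\|\hat X-X\|_F\le\frac1{8\sqrt r}$$

*for every complex PSD matrix $X$ of rank $r$ and trace one, and all noise $z_l=z_l(X,U_l)$ with $\|z_l\|_1\le\kappa/\sqrt r$. Then $L\ge cr/\log(2/\kappa)$ for an absolute $c>0$.*

Suppose that a scheme with $L$ bases guarantees expected error $\alpha\operatorname{tr}X+A\varepsilon$ at noise level $\varepsilon$, where $A\ge1$. Take $\kappa=1/(16A)$ and let $r$ be a sufficiently large multiple of $L$. The proposition then gives $\alpha\ge c_A/\sqrt L$ whenever $L\le c_An$. In this range, (6) has the optimal order.

**Proposition 4.2.** *Take the DFT codebook with $n$ odd, and masks uniform on the $q$th roots of unity with $q\ge3$. Suppose that $n>2q^{2L}$ and $0<\varepsilon_1\le1$. For every estimator, there are a fixed rank-one PSD matrix with $\operatorname{tr}X\le2$ and noise $z_d=0$, $z_l=z_l(X,d_l)$, $\|z_l\|_1\le\varepsilon_1$, such that*

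$$\mathbb E\|\hat X-X\|_F\ge q^{-L}\sqrt{\varepsilon_1}.$$

Choosing $\sqrt{\varepsilon_1}=q^{-L}/(2A)$ shows that a bound $\delta\operatorname{tr}X+A\varepsilon_1$, valid in all dimensions, requires $\delta\ge q^{-2L}/(8A)$.

## 5 Conclusion

We have shown that diagonal information makes the number of phase-only masks needed for stable approximate recovery of a fixed PSD matrix independent of its dimension. At fixed accuracy, this number is $O(r)$, which is optimal, and no incoherence or conditioning assumption is needed. The main tool is domination of the sampling error by a random diagonal matrix. Whether $O(r)$ random masks also give exact recovery by semidefinite feasibility is left open.

## A Proofs of the Main Results

### A.1 Proof of Lemma 2.1

By scaling, assume $\sigma=1$. The spectral theorem and Minkowski's inequality give, for every deterministic $G\succeq0$,

$$\|v_j^HGv_j\|_{L^p}\le\operatorname{tr}(G\Sigma_j). \tag{10}$$

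Set $A_0=I$ and define recursively

$$B_j=(A_{j-1}+\Sigma_j)^{-1},\qquad\alpha_j=1+v_j^HB_jv_j,\qquad A_j=A_{j-1}+\Sigma_j-\frac{v_jv_j^H}{\alpha_j}.$$

The Sherman–Morrison formula gives

$$A_j^{-1}=B_j+B_jv_jv_j^HB_j, \tag{11}$$

so every $A_j$ is positive definite. We also have

$$B_j+B_j\Sigma_jB_j\preceq A_{j-1}^{-1}. \tag{12}$$

To see this, conjugate by $A_{j-1}^{1/2}$ and diagonalize $A_{j-1}^{-1/2}\Sigma_jA_{j-1}^{-1/2}$. The inequality becomes $(1+2t)/(1+t)^2\le1$ for $t\ge0$.

Fix $G\succeq0$ and condition on $v_1,\dots,v_{j-1}$. By (10)–(12), the conditional $L^p$ norm of $\operatorname{tr}(GA_j^{-1})$ is at most

$$\operatorname{tr}(GB_j)+\operatorname{tr}(B_jGB_j\Sigma_j)\le\operatorname{tr}(GA_{j-1}^{-1}).$$

By induction, $\|\operatorname{tr}(GA_j^{-1})\|_{L^p}\le\operatorname{tr}G$ for all $j$. Applying (10) conditionally, and using $B_j\preceq A_{j-1}^{-1}$, we obtain

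$$\|\alpha_j\|_{L^p}\le1+\|\operatorname{tr}(\Sigma_jA_{j-1}^{-1})\|_{L^p}\le1+\operatorname{tr}\Sigma_j\le2.$$

Positivity of the last $A_j$ gives

$$\sum_j\frac{v_jv_j^H}{\alpha_j}\preceq I+\sum_j\Sigma_j\preceq2I.$$

Thus $\|V\operatorname{diag}(\alpha)^{-1/2}\|^2\le2$, which means $V^HV\preceq2\operatorname{diag}(\alpha)=:\Delta$. □

### A.2 Proof of Theorem 2.1

Put $R=9/\gamma$. Let $E_o$ be the off-diagonal part of $E$. We first consider a single mask $d$ and write $u_k=d\circ f_k$.

**Step 1: bounded unbiased weights.** Consider the real random variables $u_k^HHu_k$, where $H\in\mathbb H$ has zero diagonal. By Lemma 2.2, the functional $u_k^HHu_k\mapsto9\langle E,H\rangle$ is well defined on this subspace of $L^1$ and has norm at most $R$. By the Hahn–Banach theorem, it is represented by a real function $h_k(d)$ with $|h_k|\le R$. Since $\mathbb E[h_ku_ku_k^H]\in\mathbb H$, this means

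$$\mathbb E[h_k\,u_{k,i}\bar u_{k,j}]=9E_{ij},\qquad i\ne j.$$

Let $\mathsf E_j$ denote integration over the $j$th entry of $d$, and let $\mathsf D_j=\mathrm{Id}-\mathsf E_j$. For a set $S$ of coordinates, let $h_{k,S}$ be the conditional expectation of $h_k$ given the entries in $S$. Let $\pi=(S_1,S_2,S_3)$ be an auxiliary partition that assigns each coordinate independently and uniformly to one of three parts. Define

$$\xi_k=\mathbb E_\pi h_{k,S_3}=\prod_j\Big(\mathsf E_j+\tfrac13\mathsf D_j\Big)h_k .$$

Then $|\xi_k|\le R$. The product operator is self-adjoint, and it multiplies $u_{k,i}\bar u_{k,j}$ by $1/9$ when $i\ne j$. Hence

$$\mathbb E[\xi_k\,u_{k,i}\bar u_{k,j}]=E_{ij},\qquad i\ne j. \tag{13}$$

**Step 2: the decomposition.** Define matrices $N(d),F(d)\in\mathbb H$ with zero diagonal by

$$N(d)_{ij}=\frac1m\sum_k(\mathsf E_i\mathsf E_j\xi_k)\,u_{k,i}\bar u_{k,j},$$

$$F(d)_{ij}=\frac1m\sum_k(\mathsf D_i\xi_k+\mathsf D_j\xi_k-\mathsf D_i\mathsf D_j\xi_k)\,u_{k,i}\bar u_{k,j}.$$

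Their sum is the off-diagonal part of $\frac1m\sum_k\xi_ku_ku_k^H$. The function $\mathsf E_i\mathsf E_j\xi_k$ does not depend on entries $i$ and $j$, so $\mathbb EN(d)=0$. By (13), $\mathbb EF(d)=E_o$. Set

$$N=\frac1b\sum_{l\in\Lambda}N(d_l),\qquad Q=\frac1b\sum_{l\in\Lambda}F(d_l)-E_o .$$

Then

$$Y:=E+N+Q=\frac1{bm}\sum_{l\in\Lambda}\sum_k\xi_k(d_l)\big(u_{l,k}u_{l,k}^H-I\big)+(E-E_o).$$

It follows that $|\langle Y,H\rangle|\le(R+1)\|H\|_\Lambda$, which proves (a).

**Step 3: the Frobenius remainder.** Let $h_k=\sum_Sh_k^S$ be the orthogonal Hoeffding decomposition, where $h_k^S=\prod_{j\in S}\mathsf D_j\prod_{j\notin S}\mathsf E_j\,h_k$. Then $\xi_k=\sum_S3^{-|S|}h_k^S$, and therefore

$$\sum_i\mathbb E|\mathsf D_i\xi_k|^2=\sum_S\frac{|S|}{9^{|S|}}\,\mathbb E|h_k^S|^2\le\frac{R^2}9,$$

$$\sum_{i\ne j}\mathbb E|\mathsf D_i\mathsf D_j\xi_k|^2=\sum_S\frac{|S|(|S|-1)}{9^{|S|}}\,\mathbb E|h_k^S|^2\le\frac{R^2}9.$$

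For every $d$, condition (1) says that the functions $k\mapsto u_{k,j}$ are orthonormal under the uniform measure on $\{1,\dots,m\}$. Bessel's inequality gives

$$\sum_j\Big|\frac1m\sum_k(\mathsf D_i\xi_k)u_{k,i}\bar u_{k,j}\Big|^2\le\frac1m\sum_k|\mathsf D_i\xi_k|^2 .$$

Thus the first of the three terms in $F(d)$ has expected squared Frobenius norm at most $R^2/9$. The second is its adjoint. The third obeys the same bound by Jensen's inequality in $k$. Hence $\mathbb E\|F(d)\|_F^2\le R^2$. Independence of the masks gives $\mathbb E\|Q\|_F^2\le R^2/b$, which proves (b).

**Step 4: decoupling.** For $i\ne j$,

$$\mathbb E_\pi\big[\mathbf 1_{\{i\in S_1\}}\mathbf 1_{\{j\in S_2\}}h_{k,S_3}\big]=\tfrac19\,\mathsf E_i\mathsf E_j\xi_k.$$

Write $D_l=\operatorname{diag}(d_l)$, and let $\Pi_S$ be the coordinate projection onto $S$. The last identity gives $N=\mathbb E_\pi V_\pi$, where

$$V_\pi=\frac9b\sum_{l\in\Lambda}\Pi_{S_1}D_lG_lD_l^H\Pi_{S_2},\qquad G_l=\frac1m\sum_kh_{k,S_3}(d_l)f_kf_k^H.$$

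By (1), $\|G_l\|\le R$. In particular, $\|N\|\le9R$.

Fix $\pi$ and condition on all mask entries outside $S_2$. The columns of $V_\pi$ outside $S_2$ vanish. For $j\in S_2$, they are

$$v_j=\sum_{l\in\Lambda}\bar d_{l,j}\,g_{l,j},\qquad g_{l,j}=\frac9b\Pi_{S_1}D_lG_le_j .$$

The vectors $g_{l,j}$ are now deterministic, so the $v_j$ are independent. Symmetrization and Khintchine's inequality give

$$\big\||x^Hv_j|^2\big\|_{L^p}\le x^H\Sigma_jx,\qquad\Sigma_j=8p\sum_{l\in\Lambda}g_{l,j}g_{l,j}^H.$$

With $\sigma^2=648pR^2/b$, we have $\operatorname{tr}\Sigma_j\le\sigma^2$ and $\sum_{j\in S_2}\Sigma_j\preceq\sigma^2I$. Lemma 2.1 gives a diagonal matrix $\Delta_\pi\succeq V_\pi^HV_\pi$ whose entries have conditional, and hence unconditional, $L^p$ norms at most $4\sigma^2$.

Put $\Delta=\mathbb E_\pi\Delta_\pi$. By Jensen's and Minkowski's inequalities,

$$N^2\preceq\Delta,\qquad\|\Delta_{jj}\|_{L^p}\le4\sigma^2.$$

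**Step 5: capping the diagonal.** Define $\Gamma_{jj}^2=2\min\{\Delta_{jj},81R^2\}$. Split a vector as $x=x'+x''$, where $x'$ contains the coordinates with $\Delta_{jj}\le81R^2$. Then

$$\|Nx\|_2^2\le2x'^H\Delta x'+162R^2\|x''\|_2^2=x^H\Gamma^2x.$$

Also $\Gamma_{jj}\le9\sqrt2R$ and $\|\Gamma_{jj}\|_{L^{2p}}\le72R\sqrt{p/b}$. This proves (c) with $K=72R$.

For measurability in $E$, round $E$ measurably to a point $E'$ of a finite $b^{-1/2}$-net in the unit ball of $\mathbb H$. Perform the construction for $E'$ and add $E'-E$ to $Q$. All three bounds still hold with the same $K$. □

### A.3 Proof of Corollary 2.1

Let $\beta=\|Q\|_F$, $J=\{j:\Gamma_{jj}>\lambda\}$, and $\omega_j=\Gamma_{jj}\mathbf 1_{\{j\in J\}}$. Then $\mathbb E\beta\le K/\sqrt b$ and

$$\mathbb E\omega_j\le\lambda^{1-2p}\,\mathbb E\Gamma_{jj}^{2p}\le\lambda e^{-2p}.$$

Since $N^2\preceq\Gamma^2$, we have $\|N\Pi_{J^c}\|\le\lambda$. As $N$ is Hermitian,

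$$\|N-\Pi_JN\Pi_J\|=\|N\Pi_{J^c}+\Pi_{J^c}N\Pi_J\|\le2\lambda.$$

On the remaining block, $\pm\Pi_JN\Pi_J\preceq\operatorname{diag}(\omega)$. Positivity of $X$ and $Z$ gives

$$|\langle\Pi_JN\Pi_J,H\rangle|\le\sum_j\omega_j(Z_{jj}+X_{jj})\le2\sum_j\omega_jX_{jj}+K\|\mathcal C(H)\|_1 .$$

Combining these bounds with $E=Y-N-Q$ proves (4). □

### A.4 Proofs of Theorems 3.1 and 3.2

Write $\tau=\operatorname{tr}X$, $\eta=\varepsilon_1+\varepsilon_2$, $H_t=X^{(t)}-X$, and $\rho_t=\|H_t\|_F$. Both $X$ and $X^{(t)}$ are feasible in (5). Hence

$$\|H_t\|_{\Lambda_t}\le2\eta,\qquad|\operatorname{tr}H_t|\le2\eta,\qquad\|H_t\|_*\le2\tau+2\eta. \tag{14}$$

We also need

$$\|H_t\|_*\le3\sqrt r\,\rho_t+2\|X_c\|_*+2\eta. \tag{15}$$

Let $P$ project onto $r$ leading eigenvectors of $X$, and put $P^\perp=I-P$. The matrix $P^\perp H_tP^\perp+X_c$ is PSD. Therefore

$$\|P^\perp H_tP^\perp\|_*\le\operatorname{tr}H_t-\operatorname{tr}(PH_t)+2\|X_c\|_*\le2\eta+\sqrt r\,\rho_t+2\|X_c\|_* .$$

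The rest of $H_t$ has rank at most $2r$, so its nuclear norm is at most $\sqrt{2r}\,\rho_t$. This proves (15).

The optimality condition for projection onto a convex set containing $X$ gives $\rho_t^2\le\langle H_{t-1},H_t\rangle$. By admissibility, $H_{t-1}$ is independent of the masks in $\Lambda_t$. Condition on it and apply Corollary 2.1 to $E=H_{t-1}/\rho_{t-1}$, taking $E=0$ if $\rho_{t-1}=0$. We obtain

$$\rho_t^2\le\rho_{t-1}\Big(4K\eta+\beta\rho_t+2\lambda\|H_t\|_*+2\sum_j\omega_jX_{jj}\Big). \tag{16}$$

The moment bounds on $\beta$ and $\omega_j$ hold conditionally on $H_{t-1}$.

**Proof of Theorem 3.1.** Use (16) with $p=1$ and $|\Lambda_t|=2^{t-1}$. Bound both $\rho_t$ and $\|H_t\|_*$ inside the parentheses by $2\tau+2\eta$. This gives $\rho_t^2\le\rho_{t-1}w_t$ for a nonnegative $w_t$ with

$$\mathbb Ew_t\le C(2^{-t/2}\tau+\eta).$$

Hence $\rho_t\le(\rho_{t-1}+w_t)/2$. Since $\rho_0\le\tau$, iteration yields

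$$\mathbb E\rho_T\le2^{-T}\tau+C\sum_{t=1}^T2^{t-T}(2^{-t/2}\tau+\eta)\le C\Big(\frac\tau{\sqrt b}+\eta\Big). \tag{17}$$

As $b>L/4$, this proves (6). Inequality (15) then gives (7). □

**Proof of Theorem 3.2.** We have $b>L/(6p)$ and $p\le2\log(1/\delta)$. The assumption on $L$ therefore gives $b\ge C_1pr$, with $C_1$ as large as needed. By (17), the expected error after the doubling batches is at most $C(\tau/\sqrt r+\eta)$.

For each later batch, use (16) with the stated $p$ and substitute (15). Then $\rho_t^2\le\rho_{t-1}(\beta'\rho_t+w)$, where

$$\beta'=\beta+6\lambda\sqrt r,\qquad w=4K\eta+4\lambda(\|X_c\|_*+\eta)+2\sum_j\omega_jX_{jj}.$$

Solving the quadratic inequality gives

$$\rho_t\le\beta'\rho_{t-1}+\sqrt{\rho_{t-1}w}\le\big(\beta'+\tfrac18\big)\rho_{t-1}+2w.$$

For large $C_1$, we have $\mathbb E[\beta'\mid H_{t-1}]\le1/8$ and $\lambda\le r^{-1/2}$. Thus

$$\mathbb E\rho_t\le\tfrac14\mathbb E\rho_{t-1}+C\Big(\eta+\frac{\|X_c\|_*+e^{-2p}\tau}{\sqrt r}\Big).$$

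Iterate $p$ times and use $4^{-p}\le\delta$ and $e^{-2p}\le\delta$. This proves (8), and (15) gives (9). □

### A.5 Proof of Theorem 3.3

Additional masks can only shrink $\mathcal F$. By using $s$ independent groups of masks, it suffices to treat $s=1$. The case $X=0$ is immediate, so assume $\operatorname{tr}X=1$.

Let $P\in\mathbb H$ be a rank-$r$ projection with $PX=X$. Define

$$\mathcal T=\{H\in\mathbb H:P^\perp HP^\perp=0\},$$

and let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$. For $Z\in\mathcal F$, put $H=Z-X$ and

$$W=H-\mathcal P_{\mathcal T}H=P^\perp ZP^\perp\succeq0.$$

None of the events below depends on $Z$.

**Step 1: a telescoping identity.** Fix a large integer $C_2$ and an integer $p\ge1$. For $0\le t<p$, take disjoint batches of sizes

$$b_t=C_2r\lceil2^{-t}p\rceil.$$

They use at most $3C_2rp$ masks in total.

Given a deterministic $E_0\in\mathcal T$, define $E_1,\dots,E_p$ as follows. Apply Theorem 2.1 to $E_t/\|E_t\|_F$ using batch $t$, and multiply all resulting matrices by $\|E_t\|_F$. If $E_t=0$, take them all to be zero. This gives $Y_t=E_t+M_t$ with $M_t=N_t+Q_t$. Set $E_{t+1}=-\mathcal P_{\mathcal T}M_t$.

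Part (a) of that theorem gives $\|Y_t\|\le2K\|E_t\|_F$, and hence

$$\|M_t\|\le3K\|E_t\|_F. \tag{18}$$

Moreover, $\|E_{t+1}\|_F^2\le4\operatorname{tr}(PN_t^2)+2\|Q_t\|_F^2$. Using part (b), and part (c) with its parameter equal to one, we get

$$\mathbb E\|E_t\|_F^2\le\theta^t\|E_0\|_F^2,\qquad\theta=6K^2/C_2. \tag{19}$$

Feasibility gives $\langle Y_t,H\rangle=0$, so $\langle E_t,H\rangle=\langle E_{t+1},H\rangle-\langle M_t,W\rangle$. Summing over $t$,

$$\langle E_0,H\rangle=\langle E_p,H\rangle-\sum_{t<p}\langle M_t,W\rangle. \tag{20}$$

**Step 2: mass outside the range of $P$.** Take $E_0=P$. Since $\operatorname{tr}H=0$, the left side of (20) is $-\operatorname{tr}W$. Let $\mathcal G$ be the event

$$\|E_t\|_F\le2^{-t}\sqrt r\quad(0\le t\le p),\qquad\sum_{t<p}\|Q_t\|_F\le\tfrac14.$$

By (19) and Markov's inequality, for large $C_2$,

$$\mathbb P(\mathcal G^c)\le\sum_{t\ge1}(4\theta)^t+\frac{4K}{\sqrt{C_2}}\sum_{t\ge0}\theta^{t/2}\le\frac1{20}.$$

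Let $\Gamma_t$ be the rescaled diagonal matrix from Theorem 2.1(c) with parameter $p$, and define

$$\Gamma=\sum_{t<p}\Gamma_t\,\mathbf 1\{\|E_t\|_F\le2^{-t}\sqrt r\}.$$

Conditioning on $E_t$ in each summand gives, for large $C_2$,

$$\|\Gamma_{jj}\|_{L^{2p}}\le\sum_{t<p}K\sqrt{p/b_t}\;2^{-t}\sqrt r\le\frac K{\sqrt{C_2}}\sum_{t\ge0}2^{-t/2}\le\frac1{4e}.$$

Thus $\omega_j=\Gamma_{jj}\mathbf 1\{\Gamma_{jj}>1/4\}$ satisfies

$$\mathbb P(\omega_j>0)\le e^{-2p},\qquad\mathbb E\omega_j\le\tfrac14e^{-2p}. \tag{21}$$

On $\mathcal G$, we have $\sum_tM_t\preceq\Gamma+\frac14I\preceq\frac12I+\operatorname{diag}(\omega)$. Identity (20) then gives

$$\operatorname{tr}W\le2^{1-p}\sqrt r\,\|H\|_F+2\sum_j\omega_jW_{jj}. \tag{22}$$

**Step 3: components in $\mathcal T$.** Fix a subspace $\mathcal T'\subseteq\mathcal T$ with real orthonormal basis $E^1,\dots,E^\nu$. Run Step 1 from each $E^i$, using the same batches. If $\theta\le1/16$, then (19) gives

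$$\mathbb E\sum_{i=1}^\nu\sum_{t=0}^p2^t\|E_t^i\|_F\le2\nu.$$

With probability at least $19/20$, this sum is at most $40\nu$. On that event, (18) and (20) imply

$$\|\mathcal P_{\mathcal T'}H\|_F\le\sum_i|\langle E^i,H\rangle|\le40\nu\big(2^{-p}\|H\|_F+3K\operatorname{tr}W\big). \tag{23}$$

**Proof of (a).** We have $\|H\|_F\le2$, $\|Z\|\le1$, and $Z_{jj}=X_{jj}$. Consequently,

$$W_{jj}=\|Z^{1/2}(e_j-Pe_j)\|_2^2\le2X_{jj}+2P_{jj}.$$

By (21), the expectation of $\sum_j\omega_j(2X_{jj}+2P_{jj})$ is at most $r2^{-p}$. With probability at least $19/20$, the sum is at most $20r2^{-p}$. Together with (22), this gives $\operatorname{tr}W\le44r2^{-p}$.

Apply (23) to $\mathcal T'=P\mathbb HP$, for which $\nu\le r^2$. It gives $\|PHP\|_F\le Cr^32^{-p}$. For the off-diagonal block,

$$\|PHP^\perp\|_*\le\|PZ^{1/2}\|_F\|Z^{1/2}P^\perp\|_F\le\sqrt{\operatorname{tr}W}.$$

Therefore, with probability at least $17/20$, every $Z\in\mathcal F$ satisfies

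$$\|H\|_*\le\sqrt r\|PHP\|_F+2\sqrt{\operatorname{tr}W}+\operatorname{tr}W\le Cr^42^{-p/2}.$$

Taking $p=\lceil C\log(r/\delta)\rceil$ proves (a).

**Proof of (b).** Take $p=\lceil C\log(2n)\rceil$. By (21), all $\omega_j$ vanish with probability at least $19/20$. Use (22), and use (23) with $\mathcal T'=\mathcal T$ and $\nu\le n^2$. With probability at least $17/20$, every $Z\in\mathcal F$ satisfies

$$\|H\|_F\le\|\mathcal P_{\mathcal T}H\|_F+\operatorname{tr}W\le300Kn^32^{-p}\|H\|_F\le\tfrac12\|H\|_F.$$

Hence $H=0$. □

### A.6 Proof of Corollary 3.1

Use the empirical outcome frequencies as data. Conditionally on the masks, each noise vector has expected $\ell_1$ norm at most $\sqrt{n/M}$. In a batch of size $b'$, changing one outcome changes the average noise norm by at most $2/(b'M)$. By the bounded differences inequality, that average exceeds $5\sqrt{n/M}$ with probability at most $e^{-8nb'}$.

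Set $\varepsilon_1=\varepsilon_2=5\sqrt{n/M}$. Use the batches of Theorem 3.2 with accuracy $\delta'$, a small constant multiple of $\delta$. Since $b\ge p$, the probability that any noise bound fails, including the diagonal bound, is at most

$$e^{-8}+\sum_{j\ge0}e^{-8\cdot2^j}+pe^{-8p}<0.01.$$

For the analysis, replace the noise by zero in each batch, or in the diagonal, whose bound fails. The modified noise is admissible, and it agrees with the actual noise with probability at least $0.99$. By (9), its expected nuclear-norm error is at most $C(\delta'+\sqrt{nr/M})$. This is at most $0.09\delta$ for suitable constants. Markov's inequality finishes the proof. □

### A.7 Proof of Proposition 4.1

We may assume that $r$ exceeds a large absolute constant, since $L\ge1$. Let $X=P/r$, where $P$ is a Haar-random rank-$r$ projection.

In any fixed basis, a diagonal entry of $P$ has the $\mathrm{Beta}(r,n-r)$ distribution. Each noiseless observation therefore deviates from $1/n$ by at most $1/(n\sqrt r)$ in expectation. Let the noise round this deviation toward zero to a multiple of $\kappa/(n\sqrt r)$. Then $\|z_l\|_1\le\kappa/\sqrt r$.

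Each observation is now encoded by an integer of expected absolute value at most $1/\kappa$. Its entropy is at most $C_0\log(2/\kappa)$ for an absolute $C_0$. As the bases are independent of $X$, the mutual information satisfies

$$\mathrm I(X;\hat X)\le C_0nL\log(2/\kappa). \tag{24}$$

If $P/r$ and $P'/r$ lie in one Frobenius ball of radius $1/(4\sqrt r)$, then $\|P'P\|_F^2\ge7r/8$. For fixed $P'$, the function $\|P'P\|_F$ is 1-Lipschitz in the Haar unitary that generates $P$, and its mean is at most $\sqrt{r/2}$. Such a function exceeds its mean by $t$ with probability at most $e^{-c'nt^2}$ [Meckes, 2019, Chapter 5]. Hence every ball of that radius has prior probability at most $e^{-c''nr}$, where $c',c''>0$ are absolute.

By Markov's inequality, $\|\hat X-X\|_F\le1/(4\sqrt r)$ with probability at least $1/2$. Fano's inequality gives

$$\mathrm I(X;\hat X)\ge\tfrac12c''nr-\log2.$$

Comparing this with (24) proves the proposition. □

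### A.8 Proof of Proposition 4.2

Write $n=2s+1$ and index the coordinates by $-s,\dots,s$. For independent uniform signs $\sigma_1,\dots,\sigma_s$, set

$$v_0=0,\qquad v_j=v_{-j}=\frac{\sigma_j}{\sqrt{2s}},\qquad x=e_0+\mathrm i\sqrt{\varepsilon_1}\,v,\qquad X=xx^H.$$

The diagonal of $X$ does not depend on the signs, and

$$|u_{l,k}^Hx|^2=1+2\sqrt{\varepsilon_1}\operatorname{Re}\big(\mathrm i\,d_{l,0}\,u_{l,k}^Hv\big)+\varepsilon_1|u_{l,k}^Hv|^2 .$$

Choose $z_l=-\varepsilon_1\mathcal A_l(vv^H)$. This noise has $\ell_1$ norm $\varepsilon_1$ and removes the last term.

Let $J$ be the set of $j\in\{1,\dots,s\}$ with $d_{l,j}=d_{l,-j}=d_{l,0}$ for all $l$. For $j\in J$, the coordinates $\pm j$ contribute the real number $2v_j\cos(2\pi kj/n)$ to $d_{l,0}u_{l,k}^Hv$. They therefore do not affect the data.

Reversing all signs in $J$ preserves the data and the joint law of the signs and masks. It produces a matrix $X'$ with

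$$\|X-X'\|_F^2\ge8\varepsilon_1|J|/s,$$

as row $0$ and column $0$ already show. By the triangle inequality,

$$\mathbb E\|\hat X-X\|_F\ge\sqrt{2\varepsilon_1/s}\;\mathbb E\sqrt{|J|}.$$

The size $|J|$ is binomial with mean $\mu=sq^{-2L}\ge1$ and second moment at most $2\mu^2$. Hölder's inequality gives $\mathbb E\sqrt{|J|}\ge\sqrt{\mu/2}$. The average error is thus at least $q^{-L}\sqrt{\varepsilon_1}$, and some fixed choice of signs has at least this expected error. □

## B Limitations

The guarantees apply to a fixed PSD matrix. By Section 2.1, neither restriction can simply be removed while keeping $L$ independent of $n$. Theorems 3.1 and 3.2 are bounds in expectation, and they require known noise radii and noise that does not anticipate later masks. Exact recovery is proved only with $O(r\log n)$ masks. The upper bound has a factor $\log^2(1/\delta)$, whereas Proposition 4.2 forces only $\log(1/\delta)$. The constants are not optimized, and the estimator solves semidefinite programs. Finally, each mask has $n$ independent phases, so Corollary 3.1 does not provide short quantum circuits.
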